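\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\meta}{\mathfrak{Q}}
\newcommand{\rer}{\textrm{rep-err}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

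\title{A Short Proof that $k+2$ Samples Per Task Suffice for Metalearning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In metalearning, a learner sees a small dataset from each of many related tasks and must find a representation that works well on new tasks. Aliakbarpour, Bairaktari, Brown, Smith, Srebro, and Ullman studied tasks that are labeled by halfspaces on top of a shared linear map from $\R^d$ to $\R^k$. They proved that, in the distribution-free realizable setting, error $\eps$ can be reached with $k+2$ samples per task and $dk^2\cdot O(\ln(1/\eps)/\eps)^{k+2}$ tasks.

We give a short proof of this theorem. It consists of three one-paragraph applications of Carath\'eodory's theorem, combined with Warren's bound on sign patterns and the classical double-sampling bound. The proof also lowers the number of tasks to $dk^2\ln(1/\eps)\cdot O(1/\eps)^{k+1}$. A separate short argument recovers their theorem for general classes.
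\end{abstract}

\section{Introduction}

Metalearning uses data from many related classification tasks to prepare for a task that has not been seen yet. A task is a distribution over labeled examples, and tasks are drawn from an unknown metadistribution. We consider tasks related by a \emph{shared linear representation}: there is a linear map $h^*:\R^d\to\R^k$ such that each task is labeled by its own halfspace applied to $h^*(\bx)$. The learner receives $n$ samples from each of $t$ tasks. It must return a linear map $h:\R^d\to\R^k$ for which the best halfspace on a new task has expected error at most $\eps$.

The main theorem of Aliakbarpour et al.~\cite{ABB24} says that this is possible, with probability $1-\delta$, when
\begin{equation}\label{eq:old}
n=k+2\qquad\text{and}\qquad t=\bigl(dk^2+\ln(1/\delta)\bigr)\cdot O\!\left(\frac{\ln(1/\eps)}{\eps}\right)^{k+2}.
\end{equation}
Their learner returns any \emph{consistent} representation, meaning one under which each of the $t$ datasets is linearly separable. A dataset of size $k+2$ is far too small to estimate the error of a representation, so the analysis has to answer two questions.
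\begin{quote}
\emph{How often does a bad representation fail to separate $k+2$ samples? And how many tasks does it take to catch all bad representations at once?}
\end{quote}
We show that both questions have short answers once they are phrased in terms of convex hulls.

\subsection{Our Results and Techniques}

Our main contribution is a simpler proof of \eqref{eq:old}, for the same learner. The bound it gives is also smaller.

\begin{thm}[Informal version of Theorem~\ref{thm:main}]
For realizable tasks, with probability $1-\delta$ every consistent representation has error at most $\eps$ when
\[
n=k+2\qquad\text{and}\qquad t=\bigl(dk^2\ln(1/\eps)+\ln(1/\delta)\bigr)\cdot O(1/\eps)^{k+1}.
\]
\end{thm}

The full statement in \cite{ABB24} has a second case, with $n=O(k\ln(1/\eps)/\eps)$ and $t=O(dk^2\ln^2(1/\eps)/\eps^2+\ln(1/\delta)/\eps)$. The same proof covers this case, with $n=O(k/\eps)$ and $t=O\bigl((dk^2\ln(1/\eps)+\ln(1/\delta))/\eps\bigr)$.

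\mypar{Three uses of Carath\'eodory's theorem.}
Encode an example $(\bx,y)$ as the vector $y(h(\bx),1)\in\R^{k+1}$. A dataset fails to be separable exactly when the convex hull of its vectors contains the origin. We make three observations.
\begin{enumerate}
\item The point of the hull nearest the origin depends on at most $k+2$ vectors. So if $h$ has error $\tau$, the hull of $2(k+2)/\tau$ samples probably contains the origin (Lemma~\ref{lem:loo}).
\item If the hull contains the origin, then so does the hull of any one extra vector and some $k+1$ of the original ones. A union bound then shows that $k+2$ samples are not separable with probability at least $(\tau/12)^{k+1}$ (Lemma~\ref{lem:small}).
\item Whether the hull contains the origin is determined by the signs of the minors of the matrix of vectors. These minors are polynomials of degree at most $k$ in the entries of $h$, so Warren's theorem applies to them directly (Lemma~\ref{lem:minors}).
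\end{enumerate}

\mypar{Comparison with the original proof.}
We keep the outline of \cite{ABB24}: treat each dataset as a single data point, compare a small sample with an imagined larger one, apply Warren's theorem, and average over tasks. The savings are in the two technical parts.

For the first question, \cite{ABB24} combines Kirchberger's theorem, the VC dimension of halfspaces, and the $\eps$-net theorem, and then inverts a convex function involving a logarithm. Lemmas~\ref{lem:loo} and~\ref{lem:small} need none of these and end in a pure power of $\tau$.

For the second question, \cite{ABB24} works with the separator. It constructs one whose tight constraints have full rank, writes it using a pseudoinverse, turns its feasibility into polynomial inequalities, and bounds the VC dimension of Boolean combinations of such inequalities. We work with the obstruction to separability, which is a single linear dependence. Cramer's rule then replaces that whole sequence of lemmas.

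\mypar{General classes.}
The authors of \cite{ABB24} obtain \eqref{eq:old} from a theorem about arbitrary classes of representations and classifiers. Our proof for halfspaces does not pass through that theorem. For completeness, Section~\ref{sec:general} proves it as well, by a deletion argument.

\subsection{Related Work}

\mypar{Metalearning.}
The model goes back to Baxter~\cite{Bax00}. The closest work to ours is \cite{ABB24}, and we know of no other proof of its main theorem. Alon, Hanneke, Moran, and Shalit~\cite{AHMS24} characterize when boundedly many samples per task suffice for consistent learners over a finite family of classes. They use a refinement of the dual Helly number of \cite{BHMZ20}.

\mypar{Depth and random convex hulls.}
The geometric ideas in Lemmas~\ref{lem:loo} and~\ref{lem:small} have been used before. In the language of statistics, the error of a representation corresponds to the Tukey depth of the origin, and the probability that $k+2$ samples are not separable is its simplicial depth. Hayakawa, Lyons, and Oberhauser~\cite{HLO23} show that $\lceil 3D/\tau\rceil$ samples in $\R^D$ capture a point of Tukey depth $\tau$ with probability at least $1/2$. They also use the nearest point of the hull, together with a recursion and a smoothing step. Our proof of Lemma~\ref{lem:loo} is the leave-one-out argument for maximum-margin classifiers~\cite{VC74}, a relative of the sampling lemma of G\"artner and Welzl~\cite{GW01}. The exchange step in Lemma~\ref{lem:small} appears in Afshani, Sheehy, and Stein~\cite[Lemma~2.1]{ASS15}. Lower bounds of order $\tau^D$ on simplicial depth are given there and by Wagner~\cite{Wag03}, and are related to Kalai's fractional Helly theorem~\cite{Kal84}. We prove the versions we need, with no general-position assumption.

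\mypar{Counting by signs of determinants.}
That signs of minors determine signs of linear dependences is a basic fact about oriented matroids~\cite{BLS99}. Goodman and Pollack~\cite{GP86} and Alon~\cite{Alo86} counted point configurations by counting sign patterns of determinants. Lemma~\ref{lem:minors} applies their method to the projections of a fixed collection of datasets.

\section{Preliminaries}

\subsection{Notation}
Vectors and matrices are set in bold, $\conv$ denotes the convex hull, and classifiers use the convention $\sign(0)=+1$. Constants hidden in $O(\cdot)$ are absolute. As usual in VC theory, we assume that the events under discussion are measurable. For a family $\cA$ of subsets of a set $\Omega$, the growth function $\mathcal{G}_{\cA}(s)$ is the largest number of distinct intersections that members of $\cA$ have with a set of at most $s$ points of $\Omega$.

\subsection{Background}
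Besides separating hyperplanes and Cramer's rule, the proof of the main theorem uses three classical results.

\begin{fact}[Carath\'eodory]\label{fact:cara}
Every point in the convex hull of a set $V\subseteq\R^D$ is in the convex hull of an affinely independent subset of $V$. Such a subset has at most $D+1$ elements.
\end{fact}

\begin{fact}[Warren~\cite{War68}; for this form see \cite{GJ95}]\label{fact:warren}
Given $s\ge q$ real polynomials of degree at most $\ell\ge1$ in $q$ variables, their vector of signs in $\{-,0,+\}^s$ takes at most $(8e\ell s/q)^q$ values on $\R^q$.
\end{fact}

\begin{fact}[Double sampling~\cite{VC74,BEHW89}]\label{fact:net}
Let $\cD$ be a distribution on $\Omega$, let $\eta\in(0,1)$, and draw $t\ge 8/\eta$ independent points from $\cD$. The probability that some $A\in\cA$ with $\cD(A)>\eta$ contains none of the points is at most $2\,\mathcal{G}_{\cA}(2t)\,2^{-\eta t/2}$.
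\end{fact}

\section{The Metalearning Model}\label{sec:model}

We use the proper, realizable model of \cite{ABB24}. Fix a class $\cH$ of representations $h:\cX\to\cZ$ and a class $\cF$ of classifiers $f:\cZ\to\{\pm1\}$. A task is a distribution $P$ on $\cX\times\{\pm1\}$, and a metadistribution $\meta$ is a distribution on tasks. The error of a representation is
\[
\rer(P,h)=\inf_{f\in\cF}\ \Pr_{(x,y)\sim P}\bigl[f(h(x))\ne y\bigr],
\qquad
\rer(\meta,h)=\E_{P\sim\meta}\bigl[\rer(P,h)\bigr].
\]
We call $\meta$ \emph{realizable} if $\rer(\meta,h^*)=0$ for some $h^*\in\cH$. The learner receives $t$ independent datasets, each obtained by drawing $P\sim\meta$ and then $S\sim P^n$. We write $\cD$ for the distribution of one such dataset.

\begin{defn}
The pair $(\cH,\cF)$ is \emph{$(\eps,\delta)$-properly metalearnable in the realizable case} with $t$ tasks and $n$ samples per task if there is a learner that, for every realizable $\meta$, returns $h\in\cH$ with $\rer(\meta,h)\le\eps$ with probability at least $1-\delta$.
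\end{defn}

A dataset $S$ is \emph{realizable under $h$} if some $f\in\cF$ satisfies $f(h(x))=y$ for all $(x,y)\in S$. Let $A_h$ be the set of datasets of size $n$ that are not realizable under $h$, and let $p_n(P,h)=\Pr_{S\sim P^n}[S\in A_h]$. Then
\begin{equation}\label{eq:avg}
\cD(A_h)=\E_{P\sim\meta}\bigl[p_n(P,h)\bigr].
\end{equation}
We call $h$ \emph{consistent} if none of the $t$ training datasets lies in $A_h$. A union bound gives $p_n(P,h)\le n\cdot\rer(P,h)$, so $h^*$ is consistent with probability one. To prove metalearnability, it is therefore enough to show that all consistent representations have small error.

\section{Bounds for Halfspaces over Linear Representations}\label{sec:lin}

In this section the classes are
\[
\cH_{d,k}=\{\bx\mapsto\mathbf{B}\bx \mid \mathbf{B}\in\R^{k\times d}\},
\qquad
\cF_k=\{\bz\mapsto\sign(\mathbf{a}\cdot\bz-w)\mid \mathbf{a}\in\R^k,\ w\in\R\}.
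\]

\begin{thm}\label{thm:main}
There is an absolute constant $C$ for which the following holds. Let $d,k\ge1$, $\eps\in(0,1/2]$, $\delta\in(0,1)$, and $L=dk^2\ln(1/\eps)+\ln(1/\delta)$. Suppose that either
\begin{enumerate}
\item $n=k+2$ and $t\ge CL\,(12/\eps)^{k+1}$, or
\item $n=\lfloor 2(k+2)/\eps\rfloor$ and $t\ge CL/\eps$.
\end{enumerate}
Then for every realizable $\meta$, with probability at least $1-\delta$, every consistent $h\in\cH_{d,k}$ has $\rer(\meta,h)\le\eps$. In particular, $(\cH_{d,k},\cF_k)$ is $(\eps,\delta)$-properly metalearnable in the realizable case.
\end{thm}

Larger $\eps$ need not be considered, since one of the two constant classifiers has error at most $1/2$.

Given $h$, encode each example $(\bx,y)$ as the nonzero vector $\bv=y(h(\bx),1)\in\R^{k+1}$. Each $\bc\in\R^{k+1}$ defines a classifier $\bz\mapsto\sign(\bc\cdot(\bz,1))$ in $\cF_k$, which is correct whenever $\bc\cdot\bv>0$. Hence
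\begin{equation}\label{eq:depth}
\Pr_{(\bx,y)\sim P}[\bc\cdot\bv\le0]\ \ge\ \rer(P,h)\qquad\text{for every }\bc\in\R^{k+1}.
\end{equation}
A halfspace that fits a finite dataset still fits it after a slight decrease of $w$, and then no point lies on its boundary. So a dataset encoded as $\bv_1,\dots,\bv_n$ is realizable under $h$ exactly when some $\bc$ has $\bc\cdot\bv_i>0$ for all $i$. By the separating hyperplane theorem,
\begin{equation}\label{eq:hull}
\text{the dataset is not realizable under }h\quad\Longleftrightarrow\quad\zero\in\conv(\bv_1,\dots,\bv_n).
\end{equation}

\subsection{From Error to Non-Realizability}

Fix $P$ and $h$, and abbreviate $\tau=\rer(P,h)$ and $p_n=p_n(P,h)$. Let $\bv_0,\bv_1,\bv_2,\dots$ encode independent samples from $P$. We start with samples of arbitrary size.

\begin{lem}\label{lem:loo}
For every $N\ge1$, we have $\tau\,(1-p_N)\le\dfrac{k+2}{N+1}$.
\end{lem}

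\begin{proof}
Let $\bc$ be the point of $\conv(\bv_0,\dots,\bv_N)$ nearest the origin, and let $\bc_i$ be the nearest point when $\bv_i$ is left out. By Fact~\ref{fact:cara}, $\bc$ is in the hull of at most $k+2$ of the vectors, and leaving out any other vector does not change it. By symmetry, $\Pr[\bc_0\ne\bc]\le(k+2)/(N+1)$.

The nearest point satisfies $\bc\cdot\bv_0\ge\|\bc\|^2$. So if $\bc_0\ne\zero$ and $\bc_0\cdot\bv_0\le0$, then $\bc_0\ne\bc$. By \eqref{eq:hull}, $\bc_0\ne\zero$ with probability $1-p_N$. Since $\bv_0$ is independent of $\bc_0$, \eqref{eq:depth} shows that the two conditions hold together with probability at least $(1-p_N)\,\tau$.
\end{proof}

Next we pass to samples of size $k+2$.

\begin{lem}\label{lem:small}
We have $p_{k+2}\ge(\tau/12)^{k+1}$.
\end{lem}

\begin{proof}
Assume $\tau>0$ and take $N=\lfloor2(k+2)/\tau\rfloor$. By Lemma~\ref{lem:loo}, the polytope $K=\conv(\bv_1,\dots,\bv_N)$ contains the origin with probability $p_N\ge1/2$. When it does, let $s\ge0$ be the largest number with $-s\bv_0\in K$. The point $-s\bv_0$ is on the boundary of $K$, so it is a convex combination of the $\bv_i$ that lie in a supporting hyperplane. By Fact~\ref{fact:cara} in that hyperplane, $k+1$ of $\bv_1,\dots,\bv_N$ suffice. The origin is on the segment from $\bv_0$ to $-s\bv_0$, so it is in the hull of $\bv_0$ and these $k+1$ vectors. A union bound over their indices, with $N\le3(k+1)/\tau$, gives
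\[
\frac12\ \le\ \binom{N}{k+1}\,p_{k+2}\ \le\ \Bigl(\frac{3e}{\tau}\Bigr)^{k+1}p_{k+2}.
\]
Finally, $2(3e)^{k+1}\le12^{k+1}$ because $(4/e)^2>2$.
\end{proof}

\subsection{Counting Realizability Patterns}

We now bound the growth function of the family $\cA=\{A_h\mid h\in\cH_{d,k}\}$.

\begin{lem}\label{lem:minors}
Let $M=\binom{n+k+1}{k+1}$. For every $s\ge d$, we have $\mathcal{G}_{\cA}(s)\le(8esM/d)^{dk}$.
\end{lem}

\begin{proof}
Let $\mathbf{V}$ be the $(k+1)\times n$ matrix whose columns encode a dataset under $h$. The origin is in the hull of the columns if and only if some set $I$ of columns satisfies:
\begin{enumerate}
\item[(i)] these columns have rank $|I|-1$, and
\item[(ii)] their linear dependence, unique up to scaling, has no two coefficients of opposite sign.
\end{enumerate}
For ``if,'' rescale the dependence to a convex combination. For ``only if,'' take the affinely independent set given by Fact~\ref{fact:cara}. Which minors of $\mathbf{V}$ vanish decides (i). When (i) holds, it also identifies $|I|-1$ rows on which these columns have rank $|I|-1$. By Cramer's rule, the dependence consists of the maximal minors of that submatrix, with alternating signs. So by \eqref{eq:hull}, the signs of the minors of $\mathbf{V}$ decide whether the dataset is in $A_h$.

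The matrix has at most $\sum_j\binom{k+1}{j}\binom nj=M$ minors. Its first $k$ rows are linear in $\mathbf{B}$ and its last row is constant, so each minor has degree at most $k$ in the $dk$ entries of $\mathbf{B}$. Apply Fact~\ref{fact:warren} to the $sM\ge dk$ polynomials that come from $s$ datasets.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $\eta=(\eps/12)^{k+1}$ in case~1 and $\eta=\eps/2$ in case~2, so that $t\ge CL/(2\eta)$ in both. For large $C$ we have $t\ge\max\{d,8/\eta\}$. By Fact~\ref{fact:net} and Lemma~\ref{lem:minors}, the probability that some consistent $h$ has $\cD(A_h)>\eta$ is at most
\[
2\Bigl(\frac{16etM}{d}\Bigr)^{dk}2^{-\eta t/2}\ \le\ 2\Bigl(\frac{128ekM}{\eta}\Bigr)^{dk}e^{-\eta t/5},
\]
where we used $x\le e^x$ for $x=\eta t/(8dk)$. In both cases $n\le3(k+1)/\eps$, so $M\le(4e/\eps)^{k+1}$ and $\ln(128ekM/\eta)=O(k\ln(1/\eps))$. The probability is therefore at most $\delta$ for large $C$.

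It remains to bound the error of any $h$ with $\cD(A_h)\le\eta$. In case~1, Jensen's inequality, Lemma~\ref{lem:small}, and \eqref{eq:avg} give
\[
\rer(\meta,h)^{k+1}\ \le\ \E_{P\sim\meta}\bigl[\rer(P,h)^{k+1}\bigr]\ \le\ 12^{k+1}\,\cD(A_h)\ \le\ \eps^{k+1}.
\]
In case~2, Lemma~\ref{lem:loo} gives $\rer(P,h)\le p_n(P,h)+(k+2)/(n+1)$. Averaging over $P$ yields $\rer(\meta,h)\le\eta+\eps/2=\eps$.
\end{proof}

\begin{rem}
The exponent $k+1$ cannot be lowered in a guarantee that covers every consistent representation. Let $d\ge k+1$ and $\eps\le1/(2k+4)$. Take a single task that puts mass $2\eps$ on each of $(\mathbf{e}_1,-1),\dots,(\mathbf{e}_{k+1},-1)$ and the remaining mass on $(\zero,+1)$. It is realizable, using the sum of the coordinates. Let $h$ send $\mathbf{e}_1,\dots,\mathbf{e}_{k+1}$ to the vertices of a regular simplex centered at the origin of $\R^k$. Then $h$ has error at least $2\eps$, but a dataset of size $k+2$ lies in $A_h$ only if it contains all $k+2$ examples. This has probability at most $(k+2)!\,(2\eps)^{k+1}$. So for fixed $k$, ruling out $h$ takes $\Omega(\eps^{-(k+1)})$ tasks.
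\end{rem}

\section{Bounds for General Classes}\label{sec:general}

This section is independent of Section~\ref{sec:lin}. Following \cite{ABB24}, the \emph{non-realizability-certificate complexity} of $\cF$ is the least $m$ such that every labeled set that no $f\in\cF$ fits has a subset of size at most $m$ that no $f\in\cF$ fits. With $n=m$, the sets $A_h$ are the complements of the realizability predicates of \cite{ABB24}, so the two families have the same VC dimension.

\begin{thm}[\cite{ABB24}]\label{thm:general}
Let $\cF$ have non-realizability-certificate complexity $m\ge1$, and let $u=\max\{\mathrm{VC}(\cF),m\}$. Suppose that, for $n=m$, the family $\{A_h\mid h\in\cH\}$ has VC dimension at most $r$, where $r\ge1$. For $\eps\in(0,1/2]$ and $\delta\in(0,1)$, the pair $(\cH,\cF)$ is $(\eps,\delta)$-properly metalearnable in the realizable case with
\[
n=m\qquad\text{and}\qquad t=\bigl(r+\ln(1/\delta)\bigr)\cdot O\!\left(\frac{u\ln(1/\eps)}{m\eps}\right)^{m}.
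\]
\end{thm}

We use the relative form of the VC inequality, combined with the Sauer--Shelah lemma.

\begin{fact}[\cite{VC74}; see {\cite[Chapter~5]{AB99}}]\label{fact:rel}
There is an absolute constant $C_0\ge12$ with the following property. Let $\mathrm{VC}(\cF)\le u$ with $u\ge1$, let $\eps\in(0,1/2]$, and draw $N\ge C_0u\ln(1/\eps)/\eps$ independent labeled examples from any distribution. With probability at least $1-\eps/4$, the true error of every $f\in\cF$ is at most twice its training error plus $\eps/4$.
\end{fact}

The other ingredient is an instance of the deletion method.

\begin{lem}\label{lem:delete}
If $Z$ of the $m$-element subsamples of a dataset are not realizable under $h$, then for some $f\in\cF$ the classifier $f\circ h$ makes at most $Z+m$ mistakes on the dataset.
\end{lem}

\begin{proof}
Delete one example from each of the $Z$ subsamples. If at most $m$ examples remain, any $f$ will do. Otherwise every $m$ of the remaining examples are realizable under $h$. By the definition of $m$, a single $f$ then fits all of them.
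\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $N=\lceil C_0u\ln(1/\eps)/\eps\rceil\ge8m/\eps$ and $R=eN/m$. Fix $P$ and $h$, and draw $N$ samples from $P$. Then $\E[Z]=\binom Nm p_m(P,h)\le R^m p_m(P,h)$. By Fact~\ref{fact:rel} and Lemma~\ref{lem:delete},
\[
\rer(P,h)\ \le\ \frac{2(\E[Z]+m)}{N}+\frac\eps2\ \le\ \frac{2R^m}{N}\,p_m(P,h)+\frac{3\eps}{4}.
\]
Set $\eta=\eps N/(8R^m)$, which is at most $\eps/8$ because $R^m\ge\binom Nm\ge N$. Averaging over $P$ shows that $\cD(A_h)\le\eta$ implies $\rer(\meta,h)\le\eps$. By Fact~\ref{fact:net} and the Sauer--Shelah lemma, with probability $1-\delta$ every consistent $h$ has $\cD(A_h)\le\eta$ once $t$ is a large enough constant times $(r\ln(1/\eta)+\ln(1/\delta))/\eta$.

Finally, $\eps N\ge8$ gives $\ln(1/\eta)\le m\ln R$. Since $m\ln(u/m)\le u$, we have $m\ln R=O(u\ln(1/\eps))=O(\eps N)$. Hence $\ln(1/\eta)/\eta=O(R^m)$, and $t=O\bigl((r+\ln(1/\delta))R^m\bigr)$ tasks suffice.
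\end{proof}

\end{document}
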